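\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\Lo}{\mathcal L}
\newcommand{\Hc}{\mathcal H}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}

\title{Exact Formulas for Data-Dependent Fractal Dimensions,\\ and Generalization Bounds without Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dupuis, Deligiannidis and \c{S}im\c{s}ekli bounded the generalization error of a hypothesis set by its fractal dimension in a pseudo-metric built from the training losses. Their bounds also contain a mutual information term and an unspecified scale, and the dimension itself was only estimated numerically. We compute this dimension in two settings. First, we prove a Marstrand-type theorem for sampling. For every analytic model, data with a density, and every compact hypothesis set having finite mutual information with the data, the dimension almost surely equals an explicit quantity that depends only on the set and the sample size $n$. For regular sets it is the minimum of $n$ and an intrinsic dimension. Second, with no assumption on information, we study the limit set of SGD with weight decay and an arbitrarily small noise in the step size or the labels. Its dimension is the largest rank of the per-example gradients. For tanh networks of any depth and width it equals $\min(n,P)$, where $P$ counts the parameters left after merging duplicate neurons. For these networks we deduce a generalization bound in terms of the data-dependent dimension with no mutual information, no stability assumption and no unspecified scale.
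\end{abstract}

\section{Introduction}

Let $\ell(w,z)$ be the loss of a parameter $w\in\R^p$ on a data point $z\sim\mu$, and let $S=(z_1,\dots,z_n)\sim\mu^{\otimes n}$. Write $\mathcal R(w)=\mathbb E\,\ell(w,z)$ for the population risk and $\hat{\mathcal R}_S(w)=\frac1n\sum_i\ell(w,z_i)$ for the empirical risk. The worst-case generalization error over a hypothesis set $\W$, such as an optimization trajectory, is
\[
\mathcal G(S,\W):=\sup_{w\in\W}|\mathcal R(w)-\hat{\mathcal R}_S(w)|.
\]
Several works bound this error by a fractal dimension of $\W$ instead of the number of parameters (\c{S}im\c{s}ekli et al., 2020; Birdal et al., 2021; see also Camuto et al., 2021). To avoid Lipschitz assumptions, Dupuis et al.\ (2023) use the upper box-counting dimension $d_S(\W)$ for the pseudo-metric
\begin{equation}\label{eq:rho}
\rho_S(w,w'):=\frac1n\sum_{i=1}^n|\ell(w,z_i)-\ell(w',z_i)|.
\end{equation}
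Informally, for a loss bounded by $B$ they prove that, with probability $1-\zeta$,
\begin{equation}\label{eq:old}
\mathcal G(S,\W)\lesssim\delta+B\sqrt{\frac{d_S(\W)\log(1/\delta)+I+\log(1/\zeta)}{n}}.
\end{equation}
Here $I$ is a mutual information term, and $\delta$ must lie below an unspecified threshold that depends on $n$.

This leaves two questions. The first is what $d_S(\W)$ measures. It was introduced to bring the data into the complexity term, yet experiments in the same paper find that it barely changes when most of the data are dropped from \eqref{eq:rho}.

The second is whether the dimension controls generalization, since $I$ may be infinite and $\log(1/\delta)$ may exceed $n$. The answer must depend on the algorithm, because a single memorizing predictor forms a set of dimension zero. Dupuis et al.\ (2024) simplify $I$ and assume that the threshold is uniform in $n$. Tuci et al.\ (2025) replace $I$ by a stability assumption, but return to the Euclidean metric and keep the threshold. The bounds of Tuci et al.\ (2026) again contain mutual information. On the empirical side, Tan et al.\ (2024) report settings where the estimated dimension fails to predict generalization.

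\subsection{Contributions}

\begin{itemize}
\item For every analytic model we determine $d_S(\W)$ for an arbitrary compact set $\W$ (Theorem~\ref{thm:fixed}), and for every algorithm with finite mutual information (Corollary~\ref{cor:random}). The pseudo-metric influences the answer only through the number of data points. This accounts for the insensitivity to subsampling, and makes the threshold in \eqref{eq:old} uniform in $n$ for fixed sets.
\item We determine the dimension of the limit set of multi-pass SGD with weight decay and arbitrarily small continuous noise. It is a Jacobian rank for every analytic model (Theorem~\ref{thm:rank}). For deep tanh networks it is $\min(n,P)$, with $P$ the number of parameters after merging duplicate neurons (Theorem~\ref{thm:tanh}). We assume no convexity, contraction or ergodicity, and nothing about the initialization.
\item For these networks we prove \eqref{eq:old} with $I=0$ and an explicit scale (Theorem~\ref{thm:gen}).
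\end{itemize}

The first result belongs to the projection theory of Marstrand (1954) and Falconer and Howroyd (1997). Its main ingredient is an inequality of Zahl (2023), who deduced from it a projection theorem for one evaluation point moving along a curve. Gan et al.\ (2024) treat related linear projections. Sontag (2002) and Friz and Robinson (2001) show that sufficiently many generic evaluations are injective on finite-dimensional families of analytic functions. Our result holds for every $n$, also when evaluation is not injective.

The second result uses an accessibility argument from control theory (Jakubczyk and Sontag, 1990). Chen et al.\ (2023) show that vanishing and duplicate neurons define invariant sets of SGD. Zhao et al.\ (2025) show, for generic two-layer networks, that symmetry explains all manifolds invariant under gradient flow for \emph{every} dataset. We need such a classification for deep networks and a single dataset. The Jacobian rank is studied as a complexity measure for ReLU networks by Bona-Pellissier et al.\ (2024). Linear independence of the parameter derivatives of a tanh network, as functions of the input, is due to Fukumizu (1996) for one hidden layer and to Grohs and Tr\"odler (2026) for any depth. We also need a version at one fixed input.

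All proofs are in the Appendix.

\section{Technical Background}

\subsection{Box-counting dimensions and profiles}

Let $N^\rho_\delta(\W)$ be the least number of closed $\delta$-balls of a pseudo-metric $\rho$ that cover $\W$. For a nonempty subsample $T\subseteq S$, define $\rho_T$ as in \eqref{eq:rho} and set
\[
d_T(\W):=\limsup_{\delta\to0}\frac{\log N_\delta^{\rho_T}(\W)}{\log(1/\delta)}.
\]
This is the Euclidean upper box-counting dimension of $F_T(\W)$, where $F_T(w):=(\ell(w,z))_{z\in T}$.

When the data lie in $\R^N$, we compare $\rho_T$ with
\[
\rho_*(w,w'):=\sup_{z\in[-1,1]^N}|\ell(w,z)-\ell(w',z)|,
\]
which involves neither $S$ nor $\mu$. Let $D(\W)$ and $D_H(\W)$ be the upper box-counting and Hausdorff dimensions for $\rho_*$. We call $\W$ \emph{regular} if they coincide. With diameters measured in $\rho_*$, put
\[
\Hc^m_\delta(\W):=\inf\sum_j\max\Big(1,\frac{\diam A_j}{\delta}\Big)^m,
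\qquad
D_m(\W):=\limsup_{\delta\to0}\frac{\log\Hc^m_\delta(\W)}{\log(1/\delta)},
\]
where the infimum is over finite covers $(A_j)$ of $\W$. The number $D_m$ plays the role of the dimension profile of Falconer and Howroyd (1997).

\subsection{Tanh networks}

A network with $L\ge1$ hidden layers and input $h^0=x\in\R^k$ is given by
\[
a^l=V^lh^{l-1}+\beta^l,\qquad h^l=\tanh(a^l),\qquad f_w(x)=a^{L+1}\in\R.
\]
We write $\bar x=(x,1)$. The \emph{row} of a neuron consists of its incoming weights and its bias. Let $m_l(w)$ be the number of nonzero rows in hidden layer $l$, where rows that agree up to sign are counted once. With $m_0=k$ and $m_{L+1}=1$, set
\[
P(w):=\sum_{l=1}^{L+1}m_l(w)\big(m_{l-1}(w)+1\big).
\]
If some $m_l(w)$ is zero, then $f_w$ is constant and we set $P(w):=1$ instead. Deleting zero rows and merging equal rows shows that $f_w$ is computed by a network with $P(w)$ parameters, of $\ell_1$-norm at most $\|w\|_1$.

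A parameter is \emph{irreducible} if every hidden neuron has a nonzero incoming weight and a nonzero outgoing weight, and the rows in each hidden layer are distinct up to sign.

\section{Main Results}

\subsection{Fixed hypothesis spaces}

\begin{assumption}\label{ass:an}
The loss is real-analytic on $\R^p\times\R^N$, and $\mu$ has a density.
\end{assumption}

The model may be any composition of affine maps, products, tanh, GELU and softmax. Binary classification with the logistic loss is covered too. On bounded sets, $\rho_S$ is then equivalent to the pseudo-metric built from the predictions, so one can replace $\ell(w,z)$ by $f_w(x)$.

\begin{theorem}\label{thm:fixed}
Under Assumption~\ref{ass:an}, let $\W\subset\R^p$ be nonempty and compact, and let $n\ge1$. Almost surely, as $\delta\to0$,
\[
\log N_\delta^{\rho_S}(\W)=\log\Hc^n_\delta(\W)+o(\log(1/\delta)).
\]
In particular $d_S(\W)=D_n(\W)$. Moreover,
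\begin{equation}\label{eq:profile}
\max\Big\{\min(n,D_H),\ \frac{D}{1+D/n}\Big\}\le D_n\le\min(n,D),
\end{equation}
so $d_S(\W)=\min(n,D(\W))$ when $\W$ is regular.
\end{theorem}

The theorem needs no identifiability of the model and no relation between $n$ and $p$. It also gives the uniformity in $n$ left as an assumption in Dupuis et al.\ (2023, Appendix B.1).

\begin{corollary}\label{cor:unif}
Suppose in addition that $\mu$ has bounded support, and let $\epsilon>0$. There is $\delta_\epsilon>0$, independent of $n$, such that for all $n\ge2D^2/\epsilon$, almost surely,
\[
\log N_\delta^{\rho_S}(\W)\le(d_S(\W)+\epsilon)\log(1/\delta)\quad\text{for all }\delta<\delta_\epsilon.
\]
\end{corollary}

\begin{remark}
The theorem fails for ReLU networks. For each $j\ge1$, place $2^j$ hat functions of width $4^{-j}$ and slopes $\pm1$ side by side in $[2^{-j},2^{1-j}]$. With the zero function, they form a compact family of three-neuron networks with $D\ge1/2$. On any sample at most $n$ of them are nonzero, so $d_S=0$.
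\end{remark}

\subsection{Random hypothesis spaces}

Let $\W_{S,U}$ be a random nonempty compact set produced from $S$ and independent randomness $U$.

\begin{corollary}\label{cor:random}
Under Assumption~\ref{ass:an}, suppose that the mutual information between $S$ and $\W_{S,U}$ is finite. Then, almost surely, $d_T(\W_{S,U})=D_{|T|}(\W_{S,U})$ for every nonempty $T\subseteq S$.
\end{corollary}

The hypothesis holds whenever the total mutual information $I_\infty(S,\W_{S,U})$ used in earlier bounds is finite. In that case the sample affects the dimension only by affecting the set. For a tanh network, $\rho_*$ is locally equivalent to the Euclidean metric near irreducible parameters (Lemma~\ref{lem:der}(a)). On compact sets of such parameters, $D$ and $D_H$ are therefore the usual Euclidean dimensions.

\subsection{The limit set of SGD}

We now drop every assumption on information. Let $\ell(w,(x,y))=\Lo(f_w(x),y)$, and consider
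\begin{equation}\label{eq:sgd}
w_{t+1}=q\,w_t-\frac{\eta_t}{b}\sum_{i\in J_t}\nabla_w\Lo\big(f_{w_t}(x_i),\,y_i+u_{t,i}\big).
\end{equation}
Here $q\in(0,1)$ is the weight decay factor, $w_0$ is arbitrary, and $J_t$ is a uniformly random batch of size $b$. The variables $J_t,\eta_t,u_{t,i}$ are independent of one another and of $(S,w_0)$.

\begin{assumption}\label{ass:sgd}
The prediction $f_w(x)\in\R$ is analytic in $w$, and $\Lo(\cdot,y)$ is analytic and nonconstant. In addition, one of the following holds.
\begin{enumerate}
\item[(a)] \emph{Step-size noise:} $u_{t,i}=0$, $b<n$, and $\eta_t$ is uniform on an interval of positive length.
\item[(b)] \emph{Label noise:} $\eta_t=\eta>0$, $u_{t,i}$ is uniform on $[-\sigma,\sigma]$ with $\sigma>0$, and $\Lo(a,y)=\psi(a)-ay+\chi(y)$. This form includes the squared and logistic losses.
\end{enumerate}
\end{assumption}

The noise may be arbitrarily small. From now on, $\W_{S,U}$ is the set of limit points of $(w_t)$. It is the infinite-time counterpart of the post-convergence trajectory used in the experiments of Dupuis et al.\ (2023).

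Our statements hold on the event that $(w_t)$ is bounded. For tanh networks this event is certain when $\Lo(\cdot,y)$ is Lipschitz. Indeed, weight decay bounds the output layer, and then each earlier layer in turn.

\begin{theorem}\label{thm:rank}
Under Assumption~\ref{ass:sgd}, almost surely, for every nonempty $T\subseteq S$,
\[
d_T(\W_{S,U})=\max_{w\in\W_{S,U}}\rank\big(\nabla_w\ell(w,z)\big)_{z\in T}.
\]
\end{theorem}

The limit set depends on the sample in a complicated way, so it could in principle sit where this rank is small by accident. Our main result shows that for tanh networks this does not happen.

\begin{theorem}\label{thm:tanh}
Consider a tanh network of any depth and widths under Assumption~\ref{ass:sgd}. Suppose that the inputs have a density on $\R^k$ and that $n>k$. The labels are arbitrary. Let $P:=\max_{w\in\W_{S,U}}P(w)$. Almost surely, if $P>1$, then
\[
d_T(\W_{S,U})=\min(|T|,P)\qquad\text{for every nonempty }T\subseteq S.
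\]
If $P=1$, all limit networks are constant functions and $d_T(\W_{S,U})\le1$.
\end{theorem}

Thus $d_S<n$, which is a property of the training losses alone, implies that every limit network agrees \emph{on all inputs} with a network having at most $\max(d_S,1)$ parameters.

\subsection{Generalization without mutual information}

In the next result, the risks may be evaluated with a loss other than the training loss. The dimension is still that of the training loss.

\begin{theorem}\label{thm:gen}
In the setting of Theorem~\ref{thm:tanh}, let $d:=\max(1,d_S(\W_{S,U}))$. There is an absolute constant $C$ such that each of the following holds with probability at least $1-\zeta$.
\begin{enumerate}
\item[(i)] Suppose that the inputs lie in $[-1,1]^k$, and that the evaluation loss takes values in $[0,B]$ and is $B$-Lipschitz in the prediction. With $R:=2+\max_{w\in\W_{S,U}}\|w\|_1$,
\[
\mathcal G(S,\W_{S,U})\le CB\sqrt{\frac{d\,L\log(nR)+\log(1/\zeta)}{n}}.
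\]
\item[(ii)] For the zero-one loss of the classifier $\operatorname{sign}f_w$,
\[
\mathcal G(S,\W_{S,U})\le C\sqrt{\frac{d^4+\log(1/\zeta)}{n}}.
\]
\end{enumerate}
\end{theorem}

Part (ii) contains no norm, width or Lipschitz constant. The limit set lies in the closure of every tail $\{w_t:t\ge t_0\}$, so both bounds remain true with the dimension of such a tail. The following example shows that they can be informative when $p\gg n$.

\begin{example}\label{ex}
There is a regression problem with $k=L=1$ for which the following holds with probability tending to one as $n\to\infty$. For every width, there are hyperparameters satisfying Assumption~\ref{ass:sgd}(b), and a nonempty open set of initializations, for which $d_S(\W_{S,U})=4$.
\end{example}

\section{Computational Aspects}

Dupuis et al.\ (2023, Theorem 4.1) show that $d_T$ equals the persistent homology dimension for $\rho_T$, so our formulas also give that dimension. They propose to save computation by replacing $S$ with a subsample $T$ of size $m$. In the setting of Corollary~\ref{cor:random}, inequality \eqref{eq:profile} gives
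\[
\frac{m}{m+D}\,d_S\le d_T\le d_S,
\]
with $d_T=d_S$ for regular sets once $m\ge D$. In the setting of Theorem~\ref{thm:tanh} with $P>1$, we have exactly $d_T=\min(m,d_S)$. In both cases the required subsample size is set by the dimension of the hypothesis set.

These are statements about the limit $\delta\to0$. If an overparameterized tanh network has a limit point without zero or duplicate rows, then $d_S=n$. A small value estimated from a few thousand iterates of such a run describes the trajectory at finite resolution, and is not the dimension of its limit set.

\section{Conclusion}

We computed the data-dependent fractal dimension for analytic models with finite mutual information, and for the limit sets of slightly noisy SGD. For deep tanh networks the dimension controls generalization without an information term, because it counts the parameters that survive training.

Two questions remain. We do not determine when neurons merge; Chen et al.\ (2023) give experimental evidence and sufficient conditions in a diffusion model. Also, our results on limit sets need continuous noise. With a constant step and clean labels the limit set can be a true fractal (Camuto et al., 2021), and we do not know whether Theorem~\ref{thm:gen}(i) then holds.

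\section*{References}
\begingroup\small\parindent0pt\parskip2pt

Ax, J. (1971). On Schanuel's conjectures. \emph{Ann.\ of Math.} 93.

Bierstone, E., Milman, P. (1988). Semianalytic and subanalytic sets. \emph{Publ.\ Math.\ IH\'ES} 67.

Birdal, T., Lou, A., Guibas, L., \c{S}im\c{s}ekli, U. (2021). Intrinsic dimension, persistent homology and generalization in neural networks. \emph{NeurIPS}.

Bona-Pellissier, J., Malgouyres, F., Bachoc, F. (2024). Geometry-induced regularization in deep ReLU neural networks. arXiv:2402.08269.

Camuto, A., Deligiannidis, G., Erdogdu, M., G\"urb\"uzbalaban, M., \c{S}im\c{s}ekli, U., Zhu, L. (2021). Fractal structure and generalization properties of stochastic optimization algorithms. \emph{NeurIPS}.

Chen, F., Kunin, D., Yamamura, A., Ganguli, S. (2023). Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. \emph{NeurIPS}.

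Dupuis, B., Deligiannidis, G., \c{S}im\c{s}ekli, U. (2023). Generalization bounds using data-dependent fractal dimensions. \emph{ICML}.

Dupuis, B., Viallard, P., Deligiannidis, G., \c{S}im\c{s}ekli, U. (2024). Uniform generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory on random sets. arXiv:2404.17442.

Falconer, K., Howroyd, J. (1997). Packing dimensions of projections and dimension profiles. \emph{Math.\ Proc.\ Cambridge Philos.\ Soc.} 121.

Friz, P., Robinson, J. (2001). Parametrising the attractor of the two-dimensional Navier--Stokes equations with a finite number of nodal values. \emph{Physica D} 148.

Fukumizu, K. (1996). A regularity condition of the information matrix of a multilayer perceptron network. \emph{Neural Networks} 9.

Gan, S., Guo, S., Wang, H. (2024). A restricted projection problem for fractal sets in $\R^n$. \emph{Cambridge J.\ Math.}

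Grohs, P., Tr\"odler, M. (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.

Jakubczyk, B., Sontag, E. (1990). Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. \emph{SIAM J.\ Control Optim.} 28.

Karpinski, M., Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J.\ Comput.\ System Sci.} 54.

Marstrand, J. (1954). Some fundamental geometrical properties of plane sets of fractional dimensions. \emph{Proc.\ London Math.\ Soc.} 4.

Roytwarf, N., Yomdin, Y. (1997). Bernstein classes. \emph{Ann.\ Inst.\ Fourier} 47.

\c{S}im\c{s}ekli, U., Sener, O., Deligiannidis, G., Erdogdu, M. (2020). Hausdorff dimension, heavy tails, and generalization in neural networks. \emph{NeurIPS}.

Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J.\ Nonlinear Sci.} 12.

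Tan, C., Garc\'ia-Redondo, I., Wang, Q., Bronstein, M., Monod, A. (2024). On the limitations of fractal dimension as a measure of generalization. arXiv:2406.02234.

Tuci, M., Bastian, L., Dupuis, B., Navab, N., Birdal, T., \c{S}im\c{s}ekli, U. (2025). Stability, complexity and data-dependent worst-case generalization bounds. arXiv:2507.06775.

Tuci, M., Korkmaz, C., \c{S}im\c{s}ekli, U., Birdal, T. (2026). Generalization at the edge of stability. arXiv:2604.19740.

Zahl, J. (2023). On maximal functions associated to families of curves in the plane. arXiv:2307.05894.

Zhao, J., Luo, T., Zhang, Y. (2025). Architecture induces structural invariant manifolds of neural network training dynamics. arXiv:2510.09564.

\endgroup

\appendix

\section{Additional technical background}

We use two theorems from the literature.

\begin{theorem}[Zahl, 2023]\label{thm:zahl}
Let $K\ge1$, and let $\mathcal F\subset C^\infty([0,1])$ be bounded in every $C^j$ norm. Suppose that, for some $c>0$,
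\[
\sum_{j=0}^K|f^{(j)}(t)-g^{(j)}(t)|\ge c\|f-g\|_{C^K}\qquad(f,g\in\mathcal F,\ t\in[0,1]).
\]
Let $\epsilon>0$, and let $\delta$ be small enough in terms of $\mathcal F$ and $\epsilon$. If $F\subset\mathcal F$ has at most $r/\delta$ elements in each $C^K$-ball of radius $r\ge\delta$, then
\[
\int_0^1\!\!\int_\R\Big(\sum_{f\in F}\mathbf 1\{|y-f(t)|\le\delta\}\Big)^{1+1/K}dy\,dt\le\delta^{1-\epsilon}|F|.
\]
\end{theorem}

\begin{theorem}[Ax, 1971]\label{thm:ax}
Let $g_1,\dots,g_r$ be analytic functions of one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.
\end{theorem}

We also use that the zero set of a nonzero analytic function on a Euclidean space is closed and null. In particular, an analytic map that has rank at least $r$ at one point has rank at least $r$ on a dense open set.

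\section{Postponed proofs}

\subsection{Proof of Theorem \ref{thm:fixed}}

We move each data point along a curve and slice $\W$ by the corresponding loss. Zahl's inequality shows that each slicing lowers the local dimension by one. Constants may depend on $\ell$, $\W$, $n$ and the curves, but not on $\delta$. We identify points of $\W$ at $\rho_*$-distance zero.

The first lemma is a classical consequence of the Noetherian property; compare Roytwarf and Yomdin (1997).

\begin{lemma}\label{lem:compact}
Let $\mathcal N$ be the closure in $C^\infty(\R^N)$ of the functions
\[
\frac{\ell(w,\cdot)-\ell(w',\cdot)}{\rho_*(w,w')},\qquad w,w'\in\W,\quad\rho_*(w,w')>0.
\]
Then $\mathcal N$ is compact and consists of nonzero analytic functions.
\end{lemma}

\begin{proof}
Write $v=(w,w')$ and $G(v,z)=\ell(w,z)-\ell(w',z)$. Take a sequence of pairs $v_j$ as in the statement. We may assume that $v_j\to v_0$.

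Fix $z_0$ and expand $G=\sum_\alpha a_\alpha(v)(z-z_0)^\alpha$. In the Noetherian local ring of convergent power series at $(v_0,z_0)$, the ideal generated by all $a_\alpha$ is generated by those with $|\alpha|\le M$, for some $M$. The germ $G$ belongs to this ideal modulo every power of the maximal ideal. By Krull's intersection theorem, it belongs to the ideal. Hence there is a complex polydisc $\Delta$ centered at $z_0$ such that, for large $j$,
\[
\sup_\Delta|G(v_j,\cdot)|\le C\max_{|\alpha|\le M}|a_\alpha(v_j)|.
\]
It follows that $\sup_\Delta|G(v_j,\cdot)|\le C_O\sup_O|G(v_j,\cdot)|$ for large $j$, for every nonempty open $O\subset\Delta\cap\R^N$. Otherwise, after normalization, Montel's theorem would give a holomorphic limit that vanishes on $O$ and has a nonzero Taylor coefficient at $z_0$.

Any point of $\R^N$ is joined to the unit cube by a finite chain of such polydiscs whose real parts overlap. So the functions $G(v_j,\cdot)/\rho_*(v_j)$ are eventually bounded on each polydisc. Montel's theorem and a diagonal argument give a subsequence that converges in $C^\infty(\R^N)$ to an analytic function. The limit has supremum norm one on the unit cube.
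\end{proof}

In particular, $\rho_S\le C\rho_*$ on $\W$, where $C$ depends on $S$ only through a bounded set containing it.

\begin{lemma}\label{lem:curve}
For each $R>0$ there are $K\ge1$, constants $c,C>0$ and a polynomial curve $\gamma:[0,1]\to\R^N$ with $\gamma(0)=0$ such that the following holds. For every $v\in[-R,R]^N$, the functions $\phi_w(t):=\ell(w,v+\gamma(t))$ satisfy
\[
c\,\rho_*(w,w')\le\sum_{j=0}^K|\phi_w^{(j)}(t)-\phi_{w'}^{(j)}(t)|\le C\rho_*(w,w')\qquad(w,w'\in\W,\ t\in[0,1]).
\]
\end{lemma}

\begin{proof}
For each $(g,v)\in\mathcal N\times[-R,R]^N$, choose $e$ with $g(v+e)\ne0$. The same $e$ works for nearby pairs, so finitely many points $e$ suffice. Let $\gamma$ pass through all of them. Each function $t\mapsto g(v+\gamma(t))$ is then analytic and nonzero, so it has a nonzero derivative of some order at every $t$. Compactness in $(g,v,t)$ gives $K$, $c$ and $C$.
\end{proof}

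Thus Theorem~\ref{thm:zahl} applies to $\{\phi_w:w\in\W\}$. Moreover, the $K$-jet at $t=0$ is a bi-Lipschitz embedding of $(\W,\rho_*)$ into $\R^{K+1}$.

Fix $\delta$. Call a finite set $E\subset\W$ \emph{$(s,A)$-sparse} if
\[
|E'|\le A\max(1,\diam(E')/\delta)^s\qquad\text{for all }E'\subseteq E.
\]

\begin{lemma}[Slicing]\label{lem:slice}
Fix $v$ as in Lemma~\ref{lem:curve} and $\epsilon>0$. For all small $\delta$, the following holds. Let $E$ be $(s,A)$-sparse, with $1\le s\le n$ and $A\ge1$. Then there are subsets $E_t\subseteq E$ such that
\[
\int_0^1|E\setminus E_t|\,dt\le\delta^{\epsilon/(8K)}|E|,
\]
and every slice $\{w\in E_t:\phi_w(t)\in[j\delta,(j+1)\delta)\}$, $j\in\mathbb Z$, is $(s-1,A\delta^{-\epsilon})$-sparse.
\end{lemma}

\begin{proof}
Regard $\W$ as a subset of $\R^{K+1}$, and use nested grids of cubes with sides $\delta,2\delta,4\delta,\dots$, up to a side exceeding the diameter of $\W$. Fix a cube $Q$ of side $r$ and put $A_r=A(r/\delta)^{s-1}$. A subcube of side $r'$ contains at most $CA_rr'/\delta$ points of $E$.

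We first split $E\cap Q$ into $O(A_r)$ classes that satisfy the hypothesis of Theorem~\ref{thm:zahl}. List the points so that every subcube corresponds to an interval of the list, and color them cyclically with $\lceil C_1A_r\rceil$ colors. A $C^K$-ball of radius $r'\ge\delta$ then contains at most $C_2(1+r'/(C_1\delta))$ points of each color, where $C_2$ does not depend on $C_1$. For $C_1=2C_2$, this is at most $r'/\delta$ whenever $r'\ge2C_2\delta$. To handle smaller balls, split each color greedily into $O(1)$ classes whose points are more than $4C_2\delta$ apart.

Let $\nu_{Q,j}(t)$ be the number of $w\in E\cap Q$ with $\phi_w(t)\in[j\delta,(j+1)\delta)$. Every $y$ in this interval is within $\delta$ of all these values. Apply Theorem~\ref{thm:zahl} to each class, with $\epsilon/(4K)$ in place of $\epsilon$, and sum over classes using H\"older's inequality. This gives
\[
\int_0^1\sum_j\nu_{Q,j}(t)^{1+1/K}dt\le CA_r^{1/K}\delta^{-\epsilon/(4K)}|E\cap Q|.
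\]
Delete the points counted by $\nu_{Q,j}(t)$ whenever $\nu_{Q,j}(t)>A_r\delta^{-\epsilon/2}$. On average over $t$, this deletes at most $C\delta^{\epsilon/(4K)}|E\cap Q|$ points. Do so for every cube in each of the $O(\log(1/\delta))$ grids, and let $E_t$ be what remains. The first claim follows.

For the second, a subset of a slice with diameter at most $r$, where $r\ge\delta$, meets $O(1)$ cubes of side comparable to $r$. It therefore has at most $CA(r/\delta)^{s-1}\delta^{-\epsilon/2}$ points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\textbf{Step 1: upper bound.} The map $F_S$ sends a set of $\rho_*$-diameter $r$ into a cube of side $Cr$ in $\R^n$. Hence $N_\delta^{\rho_S}(\W)\le C\Hc^n_\delta(\W)$.

\textbf{Step 2: a large sparse set.} Let $E\subset\W$ be a maximal $(n,1)$-sparse set. For every $w\in\W$ there is $r_w\ge\delta$ such that the closed ball $B(w,r_w)$ contains at least $\frac12(r_w/\delta)^n$ points of $E$. For $w\in E$, take $r_w=\delta$. For $w\notin E$, use a subset of $E\cup\{w\}$ that violates sparsity.

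By the Vitali covering lemma, some disjoint subfamily of these balls covers $\W$ after enlargement by a factor $5$. It is finite because each ball meets $E$. Therefore $\Hc^n_\delta(\W)\le2\cdot10^n|E|$.

\textbf{Step 3: slicing $n$ times.} Fix $v_1,\dots,v_n\in[-R,R]^N$. Let $z_i=v_i+\gamma(t_i)$, with $t_i$ independent and uniform on $[0,1]$. Apply Lemma~\ref{lem:slice} to $E$ using $t_1$, then to each resulting slice using $t_2$, and so on. The expected fraction of deleted points is at most $n\delta^{\epsilon/(8K)}$.

The final slices are $(0,\delta^{-n\epsilon})$-sparse. This means that $F_S$ sends at most $\delta^{-n\epsilon}$ surviving points to each cell of the $\delta$-grid of $\R^n$. A $\rho_S$-ball of radius $\delta$ meets $O(1)$ cells. So, with probability at least $1-2n\delta^{\epsilon/(8K)}$,
\[
N_\delta^{\rho_S}(\W)\ge c\,\delta^{n\epsilon}|E|\ge c'\delta^{n\epsilon}\Hc^n_\delta(\W).
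\]
Apply the Borel--Cantelli lemma along $\delta=2^{-j}$. Other values of $\delta$ follow by monotonicity and $\Hc^n_\delta\le2^n\Hc^n_{2\delta}$. Letting $\epsilon\to0$ along a sequence proves the asymptotic formula for almost every $(t_1,\dots,t_n)$.

\textbf{Step 4: almost every sample.} The samples for which the formula fails form a Borel set $\mathcal B$. By Step 3 and Fubini's theorem, for almost every $(t_i)$, the set $\mathcal B$ is null in $\prod_i(\gamma(t_i)+[-R,R]^N)$. Taking all $t_i$ near zero shows that it is null in $[-R+1,R-1]^{Nn}$. Since $R$ is arbitrary and $\mu$ has a density, $\mu^{\otimes n}(\mathcal B)=0$.

\textbf{Step 5: proof of \eqref{eq:profile}.} Covering $\W$ by one set gives $D_n\le n$, and covering it by sets of diameter $\delta$ gives $D_n\le D$. If $0<s<\min(n,D_H)$, the $s$-dimensional Hausdorff content of $\W$ is positive, so $\Hc^n_\delta\ge c\delta^{-s}$.

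Finally, along a sequence $r\to0$ there are $r$-separated sets $E\subset\W$ with $|E|=r^{-D+o(1)}$. Put $\delta=r|E|^{-1/n}$. Any set containing two points of $E$ contributes at least $|E|$ to the sum defining $\Hc^n_\delta$, and any other set contributes at least one. Thus $\Hc^n_\delta\ge|E|$, which gives $D_n\ge D/(1+D/n)$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:unif} and \ref{cor:random}}

For Corollary~\ref{cor:unif}, we have $\rho_S\le C\rho_*$ with $C$ independent of $n$ and $S$. So $\log N_\delta^{\rho_S}(\W)\le(D+\epsilon/2)\log(1/\delta)$ below a threshold independent of $n$. By \eqref{eq:profile}, $d_S\ge D-D^2/n\ge D-\epsilon/2$ almost surely.

For Corollary~\ref{cor:random}, consider the Borel set of pairs $(S,\W)$ such that $d_T(\W)\ne D_{|T|}(\W)$ for some $T\subseteq S$. By Theorem~\ref{thm:fixed} and Fubini's theorem, it is null under the product of the laws of $S$ and $\W_{S,U}$. Finite mutual information makes the joint law absolutely continuous with respect to this product. \qed

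\subsection{Proof of Theorem \ref{thm:rank}}

Fix $S$ and write $\W=\W_{S,U}$. A step of \eqref{eq:sgd} has the form
\[
\Phi_J(w,c)=qw-G_J(w)c,
\]
where we call $c$ the control.
\begin{itemize}
\item In case (a), put $g_i=\nabla_w\ell(\cdot,z_i)$. Then $G_J=b^{-1}\sum_{i\in J}g_i$ and $c=\eta_t$.
\item In case (b), put $g_i(w)=\nabla_wf_w(x_i)$. Then $G_J$ has columns $g_i$, $i\in J$, and $c_i=\eta(\psi'(f_w(x_i))-y_i-u_{t,i})/b$.
\end{itemize}
In both cases, the columns of the $G_J$ span the same real space of vector fields as $g_1,\dots,g_n$. In case (a) this uses $b<n$.

For a finite sequence $\omega$ of batches, let $\Psi_\omega(v,c)$ be the result of the corresponding steps from $v$, with \emph{arbitrary real} controls. This map is analytic, and $\Psi_\omega(v,0)=q^{|\omega|}v$.

\begin{lemma}\label{lem:limit}
Almost surely on the event that $(w_t)$ is bounded:
\begin{enumerate}
\item[(i)] for all $v\in\W$ and all $\omega$, the set $\{c:\Psi_\omega(v,c)\in\W\}$ has nonempty interior;
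\item[(ii)] every $v\in\W$ equals $\Phi_J(v',c)$ for some $v'\in\W$, $J$ and $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a rational ball $O\subset\R^p$, a batch $J$ and a rational box of possible noise values. By the conditional Borel--Cantelli lemma, if $w_t\in O$ infinitely often, then almost surely infinitely many of these visits are followed by batch $J$ and noise in the box. There are countably many such choices. By continuity, $\W$ is invariant under every step that the algorithm can take. At each step the possible controls fill a nondegenerate box that depends continuously on the state, which gives (i).

For (ii), let $w_{t_j}\to v$. Pass to a subsequence along which the state, batch and noise at time $t_j-1$ converge.
\end{proof}

The rest of the argument is deterministic. For $v\in\R^p$, set
\[
E_v:=\operatorname{span}\{g_i(sv):s\in\R,\ 1\le i\le n\}.
\]

\begin{lemma}\label{lem:M}
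Every $w\in\W$ belongs to a set $M\subset\R^p$ that is invariant under all maps $\Phi_J(\cdot,c)$ and has the following properties.
\begin{enumerate}
\item[(i)] If two analytic functions on $\R^p$ are not identically zero on $M$, then neither is their product.
\item[(ii)] A linear functional $\varphi$ vanishes on $M$ if and only if $\varphi\circ g_i$ vanishes on $M$ for every $i$.
\item[(iii)] For $v\in M$ and all large integers $\tau$, there are an analytic map $\Psi$ from a Euclidean space into $M$ and a point $c$ such that $\Psi^{-1}(\W)$ has nonempty interior, $\Psi(c)=q^\tau v$, and the image of $D\Psi(c)$ contains $E_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:limit}(ii), there are $v_0=w,v_1,v_2,\dots$ in $\W$ such that one step leads from $v_{j+1}$ to $v_j$. Let $M$ consist of all points $\Psi_\omega(v_j,c)$.

(i) Suppose that $F(\Psi_\omega(v_j,c))\neq0$ and $F'(\Psi_{\omega'}(v_j,c'))\ne0$. We may use the same $j$ for both by taking it large. Consider the sequence of batches formed by $\omega$, then $\tau$ arbitrary batches, then $\omega'$. With controls $(c,0,0)$ and $(0,0,c')$, it leads from $v_j$ to
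\[
q^{\tau+|\omega'|}\Psi_\omega(v_j,c)\qquad\text{and}\qquad\Psi_{\omega'}(q^{\tau+|\omega|}v_j,c').
\]
The functions $s\mapsto F(s\Psi_\omega(v_j,c))$ and $s\mapsto F'(\Psi_{\omega'}(sv_j,c'))$ are analytic and nonzero, so their zeros do not accumulate at $0$. For large $\tau$, both $F$ and $F'$ therefore give nonzero analytic functions of the controls of this sequence. So does $FF'$.

(ii) If $\varphi$ vanishes on $M$, invariance gives $\varphi(G_J(v)c)=0$ for all $v\in M$, $J$ and $c$. Hence $\varphi(g_i(v))=0$. Conversely, if every $\varphi\circ g_i$ vanishes on $M$, each step within $M$ multiplies $\varphi$ by $q$. Then $\varphi(v_j)=q^m\varphi(v_{j+m})$ for all $m$. Since $\W$ is bounded, $\varphi(v_j)=0$, and so $\varphi$ vanishes on $M$.

(iii) Write $v=\Psi_\omega(v_j,c_0)$. Append to $\omega$ batches $J_1,\dots,J_\tau$ that cycle through all possible batches. Let $\Psi$ be the resulting function of the controls, and let $c=(c_0,0)$. Lemma~\ref{lem:limit}(i) gives the claim about the interior.

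The derivative at $c$ in the $t$-th appended control is $-q^{\tau-t}G_{J_t}(q^{t-1}v)$. A functional that annihilates $G_J(q^tv)$ for infinitely many $t$ annihilates $G_J(sv)$ for all $s$, by analyticity. So these derivatives span $E_v$ once $\tau$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $r$ be the maximal rank, attained at $w$. Since $E_w$ contains the gradients $\nabla_w\ell(w,z_i)$, the restriction of $DF_T(w)$ to $E_w$ has rank $r$. By analyticity in $s$, the restriction of $DF_T(sw)$ to $E_w$ has rank at least $r$ for $s=q^\tau$ and large $\tau$.

Take $\Psi$ from Lemma~\ref{lem:M}(iii) with $v=w$. Then $F_T\circ\Psi$ has rank at least $r$ at one point, and hence at an interior point of $\Psi^{-1}(\W)$. So $F_T(\W)$ contains an $r$-dimensional submanifold, and $d_T\ge r$.

Conversely, $\W$ lies in the compact semianalytic set $A$ of points in a large closed ball where $\rank DF_T\le r$. Stratifying $A$ shows that the compact subanalytic set $F_T(A)$ has dimension at most $r$. By the uniformization theorem (Bierstone and Milman, 1988, Theorem 0.1), such a set is an analytic image of a compact manifold of the same dimension. Its box-counting dimension is therefore at most $r$.
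\end{proof}

\subsection{Independence of neurons}

We treat together an input moving along a line and a parameter being rescaled. Let $\alpha(t)$ be either $1$ or $t$. Let $a^1_j(t)$ be nonconstant affine functions that are distinct up to sign. Put $h^l=\tanh a^l$ and
\[
a^l=\alpha(t)\,(V^lh^{l-1}+\beta^l)\qquad(2\le l\le L).
\]
Assume that the rows of $V^l$ are nonzero and that the rows of $(V^l,\beta^l)$ are distinct up to sign. Define fields of meromorphic functions of $t\in\R$ by
\[
\mathbb F_0=\R(t),\qquad\mathbb F_1=\mathbb F_0(e^{\kappa t}:\kappa\in\R),\qquad\mathbb F_l=\mathbb F_{l-1}\big((e^{2a^l_j})_j\big)\quad(l\ge2).
\]
Note that $a^l_j\in\mathbb F_{l-1}$ and $h^l_j\in\mathbb F_l$.

\begin{lemma}\label{lem:ind}
For each $l$, the family consisting of $1$, all $h^l_j$ and all $(h^l_j)^2$ is linearly independent over $\mathbb F_{l-1}$.
\end{lemma}

\begin{proof}
We use induction on $l$.

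\textbf{Step 1: monomial form.} For $l=1$, let $\phi^1_1,\dots,\phi^1_r$ be a $\mathbb Z$-basis of the group generated by the linear parts of the $2a^1_j$. For $l\ge2$, choose a $\mathbb Z$-basis $e_1,\dots,e_r$ of the group generated by the rows of $V^l$, and put $\phi^l_i=2\alpha\langle e_i,h^{l-1}\rangle$. With $\theta_i=e^{\phi^l_i}$, we have
\[
e^{2a^l_j}=\lambda_j\theta^{\nu_j},\qquad\nu_j\in\mathbb Z^r\setminus\{0\}.
\]
Here $\lambda_j\in\mathbb F_{l-1}$ is a positive function. It is constant if $l=1$, and equals $e^{2\alpha\beta^l_j}$ otherwise. For $j\ne j'$, the pair $(\lambda_j,\nu_j)$ differs from both $(\lambda_{j'},\nu_{j'})$ and $(\lambda_{j'}^{-1},-\nu_{j'})$. For $l\ge2$, we have $\mathbb F_l=\mathbb F_{l-1}(\theta_1,\dots,\theta_r)$.

\textbf{Step 2: the $\theta_i$ are algebraically independent over $\mathbb F_{l-1}$.} For $l=1$ this follows directly from Theorem~\ref{thm:ax}. Let $l\ge2$ and suppose there is an algebraic relation. Its coefficients, the first layer and the factors $\lambda_j$ of all layers together involve only finitely many functions $e^{\kappa t}$. Choose a $\mathbb Z$-basis $(\kappa_i)$ of the group generated by these $\kappa$.

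Consider the list of all $\kappa_it$ and all $\phi^{l'}_i$ with $2\le l'\le l$. By the induction hypothesis, a nontrivial rational combination of the $\phi^{l'}_i$ from one layer lies outside $\mathbb F_{l'-2}$. That field contains the constants, the $\kappa_it$ and the members from earlier layers. Hence the list is linearly independent over $\mathbb Q$ modulo constants.

Every member of the list lies in the field generated by $t$ and the exponentials of the list. Theorem~\ref{thm:ax} therefore implies that $t$ and these exponentials are algebraically independent. This contradicts the relation.

\textbf{Step 3: linear independence.} By Step 2, a linear relation is an identity of rational functions in indeterminates $\theta_i$. Substitute $\theta_i=X^{n_i}$. Choose the integers $n_i$ so that the numbers $k_j=\sum_in_i\nu_{j,i}$ are nonzero, and $|k_j|=|k_{j'}|$ only if $\nu_j=\pm\nu_{j'}$. Replacing $a^l_j$ by $-a^l_j$ where necessary, we may assume that $k_j>0$. The pairs $(\lambda_j,k_j)$ are then distinct.

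The function $h^l_j$ becomes $1-2u_j$, with $u_j=(1+\lambda_jX^{k_j})^{-1}$. It thus suffices to exclude a relation
\[
A_0+\sum_j(A_ju_j+B_ju_j^2)=0
\]
over $\mathbb F_{l-1}$ in which some $(A_j,B_j)$ is nonzero. Keep only these indices. Let $k_*$ be the least of the $k_j$, and let $Q$ be their product. For an integer $m\ge0$, the number $k_j$ divides $k_*(1+mQ)$ only if $k_j=k_*$. The coefficient of $X^{k_*(1+mQ)}$ in the relation therefore gives
\[
\sum_{j:\,k_j=k_*}\big(A_j+(2+mQ)B_j\big)(-\lambda_j)^{1+mQ}=0\qquad(m\ge0).
\]
The elements $(-\lambda_j)^Q$ in this sum are distinct and nonzero, because the $\lambda_j$ are distinct positive functions. In characteristic zero, the sequences $\Lambda^m$ and $m\Lambda^m$, for distinct nonzero $\Lambda$, are linearly independent. So these $A_j$ and $B_j$ vanish, a contradiction.
\end{proof}

\begin{lemma}\label{lem:der}
Let $v$ be an irreducible parameter, and let $\xi$ be a direction in parameter space.
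\begin{enumerate}
\item[(a)] If $\langle\xi,\nabla_wf_v(x)\rangle=0$ for all $x$, then $\xi=0$.
\item[(b)] Let $x$ be an input at which the first-layer preactivations are nonzero and distinct up to sign. Then $t\mapsto f_{tv}(x)$ is nonconstant. If $\langle\xi,\nabla_wf_{tv}(x)\rangle=0$ for all $t$, then $\xi$ vanishes outside the first layer, and its first-layer rows are orthogonal to $\bar x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), restrict the input to a line $x_0+te$, with $x_0$ arbitrary and $e$ generic, and take $\alpha=1$. For (b), take $\alpha=t$. Lemma~\ref{lem:ind} applies in both cases. In particular, the output is nonconstant.

Write a dot for the derivative in direction $\xi$. Then $\dot a^1_j\in\mathbb F_0$, and
\[
\dot a^{l+1}_i=\dot\beta^{l+1}_i+\sum_j\dot V^{l+1}_{ij}h^l_j+\alpha\sum_jV^{l+1}_{ij}\,\dot a^l_j\,\big(1-(h^l_j)^2\big).
\]
By induction, $\dot a^l_j\in\mathbb F_{l-1}$. Suppose that $\dot a^{l+1}=0$. By Lemma~\ref{lem:ind}, $V^{l+1}_{ij}\dot a^l_j=0$ for all $i,j$. Every neuron has a nonzero outgoing weight, so $\dot a^l=0$. The same lemma then gives $\dot V^{l+1}=0$ and $\dot\beta^{l+1}=0$.

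Descending from $\dot a^{L+1}=0$, we find that $\xi$ vanishes outside the first layer and that $\dot a^1=0$. This proves (b). It also proves (a), since $x_0$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tanh}}

\textbf{Step 1: upper bound.} The functions $f_w$, $w\in\W$, are computed with bounded weights by finitely many architectures, each with at most $P$ parameters. So $F_T(\W)$ lies in a finite union of Lipschitz images of bounded subsets of $\R^P$. Hence $d_T\le\min(|T|,P)$.

\textbf{Step 2: conditions on the inputs.} Almost surely, the vectors $\bar x_i$ span $\R^{k+1}$, and $\langle\bar x_i,\bar x_{i'}\rangle\ne0$ for all $i,i'$.

Now fix an architecture with $P'$ parameters and an irreducible parameter $v$ of it. By Lemma~\ref{lem:der}(a), the vectors $\nabla_wf_v(x)$, $x\in\R^k$, span $\R^{P'}$. By analyticity in the inputs, $(\nabla_wf_v(x_i))_{z_i\in T}$ almost surely has rank $\min(|T|,P')$. The same then holds on a dense open set of parameters. Each factor $\partial_a\Lo(f_w(x_i),y_i)$ is a nonzero analytic function of $w$, as one sees by varying the output bias. So the loss map $F_T$ of this architecture has rank $\min(|T|,P')$ on a dense open set.

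We work on the almost sure event where all this holds for every architecture and every $T$.

\textbf{Step 3: a subspace containing $M$.} Suppose that $P>1$. Choose $w\in\W$ with $P(w)=P$, and take $M$ from Lemma~\ref{lem:M}. Call a hidden neuron \emph{null} if its row vanishes on $M$. Call two non-null neurons in a layer \emph{twins} if their rows agree on $M$ up to a fixed sign. Changing the sign of a neuron's row and outgoing weights is an orthogonal symmetry of the model, so we may assume that twins have equal rows.

The derivative of $f_w(x)$ in $V^{l+1}_{ij}$ is $h^l_j\,\partial f/\partial a^{l+1}_i$. On $M$, twins have the same $h^l_j$, and null neurons have $h^l_j=0$. By Lemma~\ref{lem:M}(ii), twins have equal outgoing weights on $M$, and null neurons have zero outgoing weights.

Let $E$ be the linear subspace defined by all these conditions on rows and outgoing weights. Then $M\subset E$. Merging twins identifies $E$ linearly, without changing $f$, with the parameter space of a network that has one neuron per twin class. We call this the merged network. Since $w\in E$, its widths are at least $m_l(w)\ge1$, and $\dim E\ge P$.

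For $v\in M$, Lemma~\ref{lem:M}(ii) gives $g_i(q^tv)\in E$ for all integers $t\ge0$. By analyticity, $E_v\subseteq E$.

\textbf{Step 4: a nondegenerate point of $M$.} We claim that some $v\in M$ is irreducible as a parameter of the merged network, and satisfies the hypothesis of Lemma~\ref{lem:der}(b) at every $x_i$. These are finitely many conditions, each saying that a linear map is nonzero at $v$. By Lemma~\ref{lem:M}(i), it suffices to show that none of these maps vanishes identically on $M$. For distinctness of rows this holds by definition. Three types of condition remain.

\emph{First layer.} Let $\mathsf r(w)\in\R^{k+1}$ be the row of a non-null first-layer neuron, or the sum or difference of the rows of two such neurons that are not twins. Then $\mathsf r(g_{i'})=\sigma_{i'}\bar x_{i'}$ for scalar functions $\sigma_{i'}$. Suppose that $\langle\mathsf r,\bar x_i\rangle$ vanishes on $M$. By Lemma~\ref{lem:M}(ii), so does $\sigma_{i'}\langle\bar x_{i'},\bar x_i\rangle$ for every $i'$. By Step 2, every $\sigma_{i'}$ vanishes on $M$. Lemma~\ref{lem:M}(ii) now shows that $\mathsf r$ vanishes on $M$, a contradiction. Since the $x_{i'}$ are almost surely nonzero, the same argument shows that the incoming weights of a non-null first-layer neuron cannot all vanish on $M$.

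\emph{Outgoing weights.} If all outgoing weights of a neuron vanish on $M$, so does the gradient with respect to its row. The neuron is then null by Lemma~\ref{lem:M}(ii).

\emph{Incoming weights in a hidden layer $l\ge2$.} We use induction on $l$. Choose $v\in M$ satisfying the conditions for the first $l-1$ layers. Apply Lemma~\ref{lem:ind} to these layers, with $\alpha=t$. For a non-null neuron $j$ in layer $l-1$, it shows that $h^{l-1}_j(x_i)$ is not identically zero along the line $\R v$. It is therefore nonzero at some point $q^tv\in M$.

Suppose that all incoming weights of neuron $j'$ in layer $l$ vanish on $M$. The component of $g_i$ along its row has the form $\sigma_i\cdot(h^{l-1}(x_i),1)$ for a scalar analytic function $\sigma_i$. By Lemma~\ref{lem:M}(ii), $\sigma_ih^{l-1}_j(x_i)$ vanishes on $M$. By Lemma~\ref{lem:M}(i), so does $\sigma_i$. This holds for every $i$, so $j'$ is null. The claim follows.

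\textbf{Step 5: the limit set has interior in $E$.} Take $v$ from Step 4, and let $\xi\in E$ be orthogonal to $E_v$. The vector $g_i(tv)$ is $\nabla_wf_{tv}(x_i)$ multiplied either by $1$ or by $\partial_a\Lo(f_{tv}(x_i),y_i)$. This factor is a nonzero analytic function of $t$, because $f_{tv}(x_i)$ is nonconstant. Hence $\langle\xi,\nabla_wf_{tv}(x_i)\rangle=0$ for all $t$ and $i$.

Apply Lemma~\ref{lem:der}(b) to the merged network. Since the $\bar x_i$ span $\R^{k+1}$, we get $\xi=0$. Thus $E_v=E$.

The map $\Psi$ of Lemma~\ref{lem:M}(iii) takes values in $E$ and is a submersion onto $E$ at one point. It is therefore a submersion at an interior point of $\Psi^{-1}(\W)$. So $\W$ contains a nonempty open subset of $E$. By Step 2, the restriction of $F_T$ to $E$ has rank $\min(|T|,\dim E)$ somewhere in this subset. Hence $d_T\ge\min(|T|,P)$. \qed

\subsection{Proof of Theorem \ref{thm:gen}}

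If $d=n$, both bounds are trivial for $C\ge1$. Otherwise Theorem~\ref{thm:tanh} gives $P\le d$. It then suffices to prove bounds that hold simultaneously for all architectures, in terms of their number $P'$ of parameters. There are at most $2^{P'}$ architectures with $P'$ parameters, counting the constant functions as one architecture with $P'=1$.

(i) Fix an architecture and an integer $j\ge1$. On the $\ell_1$-ball of radius $2^j$, every partial derivative of $f_w(x)$ is at most $2^{jL}$ in absolute value. This ball has an $\ell_1$-net of radius $2^{-jL}/n$ with at most $(3n2^{j(L+1)})^{P'}$ points. By Hoeffding's inequality, except with probability $\zeta\,4^{-P'}2^{-j}$, the gap on the whole ball is at most
\[
\frac{2B}{n}+B\sqrt{\frac{P'\log(3n2^{j(L+1)})+(2P'+j+1)\log2+\log(1/\zeta)}{2n}}.
\]
The failure probabilities sum to at most $\zeta$ over all architectures and all $j$. Taking $P'\le d$ and $j=\lceil\log_2R\rceil$ proves (i).

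(ii) A sigmoid network with $P'$ parameters and $u$ units has VC dimension $O(P'^2u^2)$ (Karpinski and Macintyre, 1997). Since tanh is an affine transform of the sigmoid and $u\le P'$, our architectures have VC dimension $O(P'^4)$. Apply the uniform deviation bound $C\sqrt{(\mathrm{VC}+\log(1/\zeta'))/n}$ to each of them with $\zeta'=\zeta4^{-P'}$, and take a union bound. \qed

\subsection{Proof of Example \ref{ex}}

Use the loss $\frac12(a-y)^2$, with $x$ uniform on $[-1,1]$. Let $v$ be the one-neuron parameter with both weights equal to one and both biases zero, so that $f_v(x)=\tanh x$. The four components of $\nabla_wf_v(x)$ and the function $x$ are linearly independent. So their span contains a function $r$ with
\[
\mathbb E[r(x)\nabla_wf_v(x)]=-v,\qquad\mathbb E[r(x)x]=0.
\]
The output-bias component gives $\mathbb E\,r(x)=0$.

Let $y=\tanh x-\kappa r(x)$. Then $v$ is a critical point of $\mathcal R+\frac\kappa2\|\cdot\|^2$. Its Hessian is $\mathbb E[\nabla f_v\nabla f_v^\top]+O(\kappa)$, which is positive definite for a small fixed $\kappa>0$.

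Now add any number of neurons with all parameters zero. The point remains critical. Each added neuron contributes the same separate diagonal block to the Hessian, and this block is $\kappa I$ because $\mathbb E[(f_v(x)-y)\bar x]=0$. By the law of large numbers and the implicit function theorem, with probability tending to one, the regularized empirical risk has a nearby critical point of the same form with positive definite Hessian. This event does not depend on the width.

Take $b=n$ and $q=1-\eta\kappa$. For small $\eta$, and then small $\sigma$, every step of \eqref{eq:sgd} is a contraction of a small ball around this critical point into itself, with a common contraction factor. Every step also preserves the subspace where the added neurons are zero. From any initialization in the ball, the limit set therefore lies in that subspace. So $P=4$, and Theorem~\ref{thm:tanh} gives $d_S=4$. \qed

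\end{document}
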